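# Common randomness can almost double the positive capacity of a frequency hopping channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the frequency hopping channel of Wiese and Papadimitratos, the sender uses one of $K$ additive noise subbands at a time and the jammer uses up to $J$. Their main theorem states that common randomness does not increase capacity once the ratio $\rho$ of jammer power to sender power is below 1. We show that this fails, for suitable asymmetric noise, at every $\rho\in(0,1)$ and for all $K\ge J\ge2$. For noise with bounded densities and finite variances, we determine the capacity without common randomness. The largest fraction of the common randomness assisted capacity that can be lost has order $\rho^2/\log(2/\rho)$, uniformly in $K\ge J\ge 2$. The loss never exceeds one half, and exponential noise approaches one half when $K\to\infty$ and $\rho\to1$ sufficiently fast.

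## I. Introduction

A jammer who knows the code can imitate the sender. Common randomness (CR), a key shared by sender and receiver, prevents this attack. Without a key, the sender has to make imitation too expensive. One would like to know whether having more power than the jammer is enough to do so at no cost in rate.

On a single frequency it is enough. Csiszár and Narayan [4] proved this for Gaussian noise, and Csiszár [2, Theorem 5] for general additive noise. Pereg and Steinberg [5] obtained the same conclusion for parallel Gaussian channels and colored Gaussian noise. For finite Arbitrarily Varying Channels (AVCs) with state constraints, on the other hand, capacity can be positive and smaller than the CR assisted capacity [3].

Wiese and Papadimitratos [1] studied the question for frequency hopping (FH). Their Theorem 1 allows arbitrary noise of mean zero and finite variance. It asserts that capacity is positive exactly when the sender is stronger than the jammer, and that it then equals the CR assisted capacity. The first assertion is not affected by our results. The proof of the second uses, in the Lemma of [1, Section IV], that reversing the sign of the input preserves the worst-case mutual information. But reversing the signs of sender and jammer amounts to reversing the sign of the noise, so this step needs a symmetry assumption.

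We show that the assertion itself is false without such an assumption, and we determine how much of it survives. Asymmetric noise can make inputs with nonzero mean preferable. A jammer who imitates the sender need not pay for this mean. On one frequency the sender can remove the mean by a translation, but an FH input alphabet is not invariant under translations.

Theorem 1 turns this observation into a capacity formula, using the coding theorem of [3]. Our main result, Theorem 2, gives upper and lower bounds of the same order on the worst-case relative loss. Its lower bound shows that no power advantage, however large, restores the equality of the two capacities for all noise distributions. Theorem 3 shows that the best universal factor between them is 2.

*Notation:* Logarithms are natural unless a base is given. We write $x_+=\max\{x,0\}$, $\{x\}$ for the fractional part, and $\delta_x$ for a point mass. For $\mu\in\mathbb R^K$, $\|\mu\|_{[d]}^2$ is the sum of the $d$ largest numbers $\mu_k^2$.

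*Organization of the paper:* Section II contains the model and the results. Theorem 1 is proved in Sections III and IV, Theorem 2 in Sections V and VI, and Theorem 3 and the corollary in Section VII. Section VIII is a discussion.

## II. System model and main results

We use the model of [1]. The sender alphabet $\mathcal X=\{x\mathbf e_k:x\in\mathbb R,\ 1\le k\le K\}$ is the union of the coordinate axes of $\mathbb R^K$. The jammer alphabet $\mathcal S$ consists of the vectors with at most $J$ nonzero entries. The channel is memoryless, with output
$$\mathbf Y=\mathbf x+\mathbf s+\mathbf N .$$
Throughout, $N_1,\dots,N_K$ are independent and have mean zero, finite variances and bounded densities. We call such noise *admissible*.

A code of blocklength $n$ has a deterministic encoder and decoder, and every codeword has energy at most $n\Gamma$. Its error probability is averaged over the messages and then maximized over all jamming sequences of energy at most $n\Lambda$. The capacity $C$ is the supremum of the rates achievable with vanishing error. The CR assisted capacity $C_r$ is defined in the same way for random codes whose realization is hidden from the jammer.

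If $\Lambda\ge\Gamma$, then $C=0$ [1]. We therefore assume $0<\Lambda<\Gamma$ and rescale so that
$$\Gamma=1,\qquad \Lambda=\rho\in(0,1).$$

For a finitely supported distribution $P$ on $\mathcal X$ and $\mathbf X\sim P$, put $\mu(P)=\mathbb E\mathbf X$ and $\operatorname{pw}(P)=\mathbb E\|\mathbf X\|^2$. Let $\mathcal P$ be the set of such $P$ with $\operatorname{pw}(P)\le1$. Let $\mathcal Q$ be the set of distributions on $\mathcal S$ with second moment at most $\rho$. With $\mathbf X\sim P$, $\mathbf S\sim Q$ and $\mathbf N$ independent, define
$$I(P,Q)=I(\mathbf X;\mathbf X+\mathbf S+\mathbf N),\qquad I(P)=\min_{Q\in\mathcal Q}I(P,Q).$$
By [2, Theorem 4], as applied in [1],
$$C_r=\sup_{P\in\mathcal P}I(P), \tag{1}$$
and $C_r>0$ by [1, Theorem 2].

The noise has finite differential entropy, so $I(P,Q)\le I(P,\delta_0)$ is bounded whenever $\operatorname{pw}(P)$ is. Moreover, $I(P,Q)$ is concave in $P$, and it is convex and weakly lower semicontinuous in $Q$ on the weakly compact set $\mathcal Q$. The minimax theorem [6] therefore gives, for every nonempty convex $\mathcal P'\subset\mathcal P$,
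$$\sup_{P\in\mathcal P'}I(P)=\min_{Q\in\mathcal Q}\sup_{P\in\mathcal P'}I(P,Q). \tag{2}$$
We will also use the standard identity
$$I(X;Y)=\mathbb E\,D(P_{Y|X}\|\Theta)-D(P_Y\|\Theta), \tag{3}$$
valid for every reference distribution $\Theta$ for which the first term is finite.

Set $d=J-1$ if $J<K$ and $d=K$ if $J=K$, and let
$$\mathcal P_\rho=\{P\in\mathcal P:\ \|\mu(P)\|_{[d]}^2\le1-\rho\}.$$

**Theorem 1.** *For admissible noise, $1\le J\le K$ and $0<\rho<1$,*
$$C=\sup_{P\in\mathcal P_\rho}I(P).$$

**Corollary.** *Under the same assumptions:*

1. $C\ge\frac12\big(1+\sqrt{1-\rho}\big)\,C_r>0$.
2. *$C=C_r$ if $J=1$ or if every $N_k$ is symmetric.*

Define the worst-case relative loss as
$$\Psi_{K,J}(\rho)=\sup\,(1-C/C_r),$$
where the supremum is over all admissible noise distributions.

**Theorem 2.** *Let $K\ge J\ge2$.*

1. *If $0<\rho\le1/64$, then*
$$\Psi_{K,J}(\rho)\le\frac{2\rho^2}{\log_2(1/\rho)}.$$
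2. *For every $\rho\in(0,1)$,*
$$\Psi_{K,J}(\rho)\ge\frac{\rho^2}{14000\,\log(2100/\rho)}.$$

*Hence on all of $(0,1)$, $\Psi_{K,J}(\rho)$ lies between two positive absolute multiples of $\rho^2/\log(2/\rho)$.*

**Theorem 3.** *Let $K\ge J\ge2$, $0<\rho<1$ and $\tau=\min\{1,K\sqrt{(1-\rho)/d}\}$.*

1. *If the noise is admissible and identically distributed on all subbands, then $C\ge\frac{1+\tau}2C_r$.*
2. *Let $N_k=\sqrt{\log K}\,(1-E_k)$, with $E_k$ independent standard exponential variables. Then, as $K\to\infty$ and uniformly in $J$ and $\rho$,*
$$C_r=(1+o(1))\sqrt{\log K},\qquad C=\Big(\frac{1+\tau}2+o(1)\Big)\sqrt{\log K}.$$

*Remark.*

1. Taking $\rho=1-K^{-3}$ in the second part of Theorem 3 gives $C_r/C\to2$ and $C_r-C\to\infty$. So the constant in the universal bound $C\ge C_r/2$ cannot be improved.
2. For identically distributed noise, $C=C_r$ as soon as $1-\rho\ge d/K^2$. For large $K$, this margin cannot be reduced by any fixed factor.

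## III. Proof of direct part of Theorem 1

We use the following part of [3, Theorem 3]. Consider an AVC $W(y|x,j)$ with finite alphabets, and with nonnegative input costs and state costs $l(j)$, each of minimum zero. For an input distribution $P$, let $\Lambda_0(P)$ be the minimum of $\sum_{x,j}P(x)U(j|x)l(j)$ over all kernels $U$ for which $\sum_jW(y|x,j)U(j|x')$ is symmetric in $x,x'$. The minimum of the empty set is $\infty$. If $P$ satisfies the input constraint and $\Lambda_0(P)>\Lambda'$, then the capacity under state constraint $\Lambda'$ is at least the minimum of $I(X;Y)$ over states independent of $X\sim P$ with expected cost at most $\Lambda'$.

It suffices to prove $C\ge I(P)$ when
$$\operatorname{pw}(P)=1,\qquad \|\mu(P)\|^2_{[d]}<1-\rho,\qquad \{0,\mathbf e_1,\dots,\mathbf e_K\}\subset\operatorname{supp}P. \tag{4}$$
Indeed, take any member of $\mathcal P_\rho$ with weight $1-2\epsilon$. Mix it with the uniform distributions on $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_K\}$ and on $\{\pm a\mathbf e_1\}$, each with weight $\epsilon$. For suitable $a$ the mixture satisfies (4). By concavity it retains at least a fraction $1-2\epsilon$ of the mutual information.

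**Lemma 1.** *Let $P$ satisfy (4). Suppose that $\mathbf Z_{\mathbf x}$, $\mathbf x\in\operatorname{supp}P$, are $\mathcal S$-valued and independent of $\mathbf N$, and that $\mathbf x+\mathbf Z_0+\mathbf N$ has the same distribution as $\mathbf Z_{\mathbf x}+\mathbf N$ for each $\mathbf x$. Then $\sum_{\mathbf x}P(\mathbf x)\mathbb E\|\mathbf Z_{\mathbf x}\|^2>\rho$.*

*Proof.* We may assume that all second moments are finite. The characteristic function of $\mathbf N$ is nonzero near the origin, so those of $\mathbf x+\mathbf Z_0$ and $\mathbf Z_{\mathbf x}$ agree there. In particular, these two vectors have the same second moments.

Next we show that $\mathbf Z_0$ almost surely has at most $d$ nonzero entries. Only the case $J<K$ needs an argument. A random vector $\mathbf Z$ lies in $\mathcal S$ almost surely if and only if, for every set $\mathcal T$ of $J+1$ indices and all large integers $m$,
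$$\mathbb E\prod_{k\in\mathcal T}\big(1-\cos(Z_k/m)\big)=0 .$$
This condition depends only on the characteristic function near the origin. Hence $\mathbf e_k+\mathbf Z_0\in\mathcal S$ almost surely for every $k$. As $J<K$, this rules out that $\mathbf Z_0$ has exactly $J$ nonzero entries.

With $\mu=\mu(P)$, the sum in the lemma now equals
$$1+\mathbb E\big[2\langle\mu,\mathbf Z_0\rangle+\|\mathbf Z_0\|^2\big]\ge1-\|\mu\|_{[d]}^2>\rho.\qquad\blacksquare$$

It remains to pass to finite alphabets. Let $[\cdot]_m$ be successively finer finite quantizers of $\mathbb R^K$ that generate the Borel sets. Let $W^m_{\mathbf s}$ be the stochastic matrix of the channel $\mathbf x\mapsto[\mathbf x+\mathbf s+\mathbf N]_m$ on $\operatorname{supp}P$, and put
$$\zeta_m(\mathbf s)=\big(W^m_{\mathbf s},\ \min\{\|\mathbf s\|^2,m\}\big).$$
The pairs consisting of a stochastic matrix and a cost in $[0,m]$ form a polytope. Triangulate it into finitely many simplices of $\ell^1$-diameter at most $1/m$. The states of the $m$-th finite AVC are the vertices of those simplices that contain some $\zeta_m(\mathbf s)$, $\mathbf s\in\mathcal S$. Since $\zeta_m(0)$ has cost zero, so does one of the states.

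Every $\zeta_m(\mathbf s)$ is a mixture of states. A permitted jamming sequence therefore acts on the quantized output like a sequence of independent random states of expected total cost at most $n\rho$. By Chebyshev's inequality, this cost exceeds $n(\rho+1/m)$ with probability $O(1/n)$, uniformly in the jamming sequence. So $C$ is at least the capacity of the $m$-th AVC under state constraint $\rho+1/m$.

Conversely, each state is within $1/m$ of some $\zeta_m(\mathbf s)$. A random state of expected cost $c_m$ thus yields an $\mathcal S$-valued $\mathbf S^m$ with
$$\mathbb E\min\{\|\mathbf S^m\|^2,m\}\le c_m+1/m.$$
If the $c_m$ are bounded, the $\mathbf S^m$ are tight. Along a subsequence, they converge weakly to an $\mathcal S$-valued $\mathbf S$ with $\mathbb E\|\mathbf S\|^2\le\lim c_m$. Since $\mathbf N$ has a density, $\mathbf S^m+\mathbf N\to\mathbf S+\mathbf N$ in total variation. Consequently, for every fixed $m_0$, the output distributions of the finite AVCs, coarsened to $[\cdot]_{m_0}$, converge to that of $[\mathbf x+\mathbf S+\mathbf N]_{m_0}$.

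Suppose that $\Lambda_0(P)\le\rho+1/m$ for infinitely many $m$. Applying this limit argument to the finitely many rows of the symmetrizing kernels gives variables $\mathbf Z_{\mathbf x}$ that contradict Lemma 1. So the theorem from [3] applies for all large $m$.

Now apply the limit argument to the state distributions that minimize the mutual information. It gives a $Q\in\mathcal Q$ under which $C\ge I(\mathbf X;[\mathbf Y]_{m_0})$ for every $m_0$. Letting $m_0\to\infty$ yields $C\ge I(P,Q)\ge I(P)$.

## IV. Proof of converse for Theorem 1

We use the imitation attack of [3], [4], with a translated codeword. Take codes with encoders $f_n$, message sets $\mathcal M_n$, asymptotic rate at least $R>0$ and vanishing error. Let $P_n\in\mathcal P$ be the distribution of a uniformly chosen letter of a uniformly chosen codeword. Let $\mathbf a$ agree with $\mu(P_n)$ in its $d$ entries of largest modulus and be zero elsewhere.

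The letters $f_n(m)_i-\mathbf a$ belong to $\mathcal S$. Averaged over $m$, the sequences formed by them have energy at most $n(1-\|\mathbf a\|^2)$. Suppose that $1-\|\mathbf a\|^2\le(1-\epsilon)\rho$. By Markov's inequality, these sequences are permitted jamming sequences for all $m$ in a set $\mathcal M'$ with $|\mathcal M'|\ge\epsilon|\mathcal M_n|$.

For distinct $m,m'\in\mathcal M'$, sending $m$ and jamming with $m'$ produces the same output distribution as the reverse. The two error probabilities therefore sum to at least 1. Averaging over $m'\in\mathcal M'$ shows that the error of the code is at least
$$\frac{1}{|\mathcal M_n||\mathcal M'|}\binom{|\mathcal M'|}2\ge\frac\epsilon2-\frac1{2|\mathcal M_n|}.$$
For fixed $\epsilon>0$ and large $n$ this is impossible, so $\limsup\|\mu(P_n)\|_{[d]}^2\le1-\rho$. Hence there are $\epsilon_n\to0$ with $(1-\epsilon_n)P_n+\epsilon_n\delta_0\in\mathcal P_\rho$.

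Let $Q$ have second moment less than $\rho$. An i.i.d. $Q$ sequence meets the power constraint with probability tending to 1. Fano's inequality and concavity give
$$R\le\liminf_n I(P_n,Q)\le\sup_{P\in\mathcal P_\rho}I(P,Q).$$
The bound $R\le\sup_{\mathcal P_\rho}I(P,Q)$ extends to all $Q\in\mathcal Q$, because
$$I(P,(1-\epsilon)Q+\epsilon\delta_0)\le I(P,Q)+\epsilon I(P,\delta_0)$$
and $I(P,\delta_0)$ is bounded on $\mathcal P$. Now (2) completes the proof.

## V. Proof of the upper bound in Theorem 2

The logarithm in the bound comes from the following property of binary inputs.

**Lemma 2.** *For a channel with input $B\in\{0,1\}$ and output $Y$, let $j(u)=I(B;Y)$ when $\mathbb P[B=1]=u$. Then, for $0<u\le1/2$,*
$$2j(u)-j(2u)\le\frac{2j(u)}{\log_2(1/u)}.$$

*Proof.* Let $\phi(x)=x\log x$. Then $j(v)$ is the integral of
$$j_{a,b}(v)=(1-v)\phi(a)+v\phi(b)-\phi((1-v)a+vb),$$
where $a,b$ are the two output densities. It suffices to treat $j_{a,b}$ for fixed numbers $a,b\ge0$ with $a+b>0$.

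The function $-vj_{a,b}''(v)=(b-a)^2/(a/v+b-a)$ is nondecreasing on $(0,1)$. Put
$$c=\frac{j_{a,b}(u)}{u\log(1/u)},\qquad k(v)=j_{a,b}(v)+cv\log v.$$
Then $k$ vanishes at $0$, $u$ and $1$, and $vk''(v)$ is nonincreasing. So $k$ is convex on some $[0,v_0]$ and concave on $[v_0,1]$.

If $v_0\le u$, concavity gives $k\ge0$ on $[u,1]$. If $v_0>u$, convexity gives $k\ge0$ on $[u,v_0]$, and concavity extends this to $[v_0,1]$. In both cases $k(2u)\ge0$, which is the claim. $\blacksquare$

Let $\rho\le1/64$ and $\theta=2/\log_2(1/\rho)\le1/3$. Fix $Q\in\mathcal Q$, and write $F(P)=I(P,Q)$ and $A=\sup_{\mathcal P}F$. By (1), (2) and Theorem 1, it is enough to show that
$$\sup_{\mathcal P_\rho}F\ge(1-\theta\rho^2)A. \tag{5}$$
The supremum of $F$ under a power constraint is finite, concave and nondecreasing in that constraint. So there is a $\lambda\ge0$ such that
$$F(P')\le A+\lambda(\operatorname{pw}(P')-1) \tag{6}$$
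for every finitely supported $P'$ on $\mathcal X$.

Choose $P\in\mathcal P$ with $F(P)\ge A-\eta$. We will find a member of $\mathcal P_\rho$ at which $F$ is at least $(1-\theta\rho^2)A-2\eta$. If $\|\mu(P)\|^2\le1-\rho$, then $P$ itself will do.

Otherwise put $\alpha_k=\mathbb P[X_k\ne0]$. By the Cauchy–Schwarz inequality,
$$1-\rho<\|\mu(P)\|^2\le\sum_k\alpha_k\mathbb EX_k^2 .$$
So one of the $\alpha_k$, say $\alpha_1$, exceeds $1-\rho$. The others are below $\rho$, and hence $\mathbb EX_1^2\ge1-2\rho$.

Let $\nu$ be $P$ conditioned on $X_1\ne0$. Then $\operatorname{pw}(\nu)\ge1-2\rho$, and $P=(1-\rho)\nu+\rho\nu'$ for some distribution $\nu'$. Let $\nu_0$ be the translate of $\nu$ with mean zero. It is still supported on the first axis. As the total variance of $P$ is less than $\rho$, we have $\operatorname{pw}(\nu_0)\le\rho/(1-\rho)\le1/2$.

Translation does not change mutual information, so we can write $F(\nu)=F(\nu_0)=A-\delta$. Applying (6) to $\nu_0$ gives $\lambda\le2\delta$.

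Put $P_u=(1-u)\nu+u\nu'$. By the chain rule,
$$F(P_u)=(1-u)F(\nu)+uF(\nu')+j(u),$$
where $j(u)$ is the information that the output carries about the choice between $\nu$ and $\nu'$. Since $P_\rho=P$, this gives $j(\rho)\le\rho A+\delta$. Also
$$\operatorname{pw}(P_{2\rho})=2\operatorname{pw}(P)-\operatorname{pw}(\nu)\le1+2\rho,$$
so $F(P_{2\rho})\le A+4\rho\delta$ by (6). Lemma 2 now yields
$$(1-4\rho)\delta-2\eta\le2F(P)-F(\nu)-F(P_{2\rho})=2j(\rho)-j(2\rho)\le\theta(\rho A+\delta).$$
Since $1-4\rho-\theta\ge0.6$, we obtain $0.6\,\delta\le\theta\rho A+2\eta$.

Finally let $r=\sqrt{1-\rho}$, so that $1-r\le0.6\rho$. The distribution $rP+(1-r)\nu_0$ belongs to $\mathcal P_\rho$. By concavity, the value of $F$ there is at least
$$A-\eta-0.6\rho\delta\ge(1-\theta\rho^2)A-2\eta.$$
Letting $\eta\to0$ proves (5).

## VI. Proof of the lower bound in Theorem 2

The noise on subband 1 will reward amplitudes close to $+1$. The noise on subband 2 has two tasks. It rewards occasional hops, which prevents the sender from translating its input, and it forces a jammer facing a CR assisted code to spend essentially all its power there. We first show that the construction may be carried out on circles, with side information at the receiver.

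### A. Cyclic channels

A *cyclic channel* is given by periods $T_k>0$ and independent pairs $(\Omega_k,R_k)$. Here $\Omega_k$ takes finitely many values and $R_k\in[0,T_k)$ has a bounded density. The output on subband $k$ is
$$Y_k^\circ=\big(\Omega_k,\ (X_k+S_k+R_k)\bmod T_k\big).$$
Write $I^\circ(P,Q)=I(\mathbf X;\mathbf Y^\circ)$.

**Lemma 3.** *For every cyclic channel and every $\eta>0$, there is admissible noise with $|I(P,Q)-I^\circ(P,Q)|\le\eta$ for all $P\in\mathcal P$ and $Q\in\mathcal Q$.*

*Proof.* Label the values of $\Omega_k$ by integers. Let $M$ be a large integer. Let $\xi_k$ be integer-valued, independent of each other and of everything else, with $\mathbb P[\xi_k=i]$ proportional to $e^{-|i|/M}$. Take
$$N_k=R_k+T_k(\xi_k+M^2\Omega_k).$$
This noise becomes admissible after subtracting its mean, which does not affect mutual information.

Put $B_k=\lfloor(X_k+S_k+R_k)/T_k\rfloor$. Then $\mathbb E|B_k|$ is bounded uniformly in $P,Q,M$. The pairs $(\mathbf Y,\Omega)$ and $(\mathbf Y^\circ,\xi+B)$ determine each other, so
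$$0\le I(\mathbf X;\mathbf Y,\Omega)-I^\circ(P,Q)\le H(\xi+B)-H(\xi)\le\frac1M\sum_k\mathbb E|B_k| .$$
The last step uses $H(\xi+B)\le-\mathbb E\log P_\xi(\xi+B)$.

Moreover, rounding $\lfloor Y_k/T_k\rfloor/M^2$ recovers $\Omega_k$ except with probability $O(1/M)$. By Fano's inequality,
$$0\le I(\mathbf X;\mathbf Y,\Omega)-I(P,Q)\le H(\Omega|\mathbf Y)\to0$$
uniformly as $M\to\infty$. $\blacksquare$

### B. A channel on quadratic polynomials

By Bertrand's postulate there is a prime $p\in[1000/\rho,\,2000/\rho]$. Put $q=99/(p+98)$. Identify $g=(t,h_1,h_2)\in\mathbb F_p^3$ with the polynomial $g(u)=tu^2+h_1u+h_2$.

Choose $u\in\mathbb F_p$ and $c\in\mathbb F_p\setminus\{0\}$ uniformly and independently. Define a random nonzero linear form by
$$\ell(g)=\begin{cases}t+c\,g(u)&\text{with probability }p/(p+1),\\ ut+ch_1&\text{with probability }1/(p+1).\end{cases}$$
Let $Z\in\{0,1\}$ be independent of $\ell$, with $\mathbb P[Z=1]=1/4$. We study the channel $g\mapsto(\ell,\ell(g)+Z)$.

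As reference distribution $\Theta$, take the law of $V+Z$, where $V$ is independent of $Z$ and has distribution $q\delta_0+(1-q)\operatorname{Unif}(\mathbb F_p\setminus\{1\})$. Then $(p+98)\Theta(y)$ equals $75.25,\ 25,\ 0.75$ at $y=0,1,2$, and equals 1 elsewhere.

The function $a(v)=\mathbb E\log\big((p+98)\Theta(v+Z)\big)$ vanishes except at four points. To two decimals, its values there are
$$a(-1)=1.08,\qquad a(0)=4.05,\qquad a(1)=2.34,\qquad a(2)=-0.22 .$$
Its average $\bar a$ over $\mathbb F_p$ lies in $(0,0.01)$. Put $U=a-\bar a$ and $\Delta_0=\log(p+98)-H(Z)-\bar a$. Then
$$\Delta(g):=\mathbb E_\ell D(P_{\ell(g)+Z\mid\ell}\|\Theta)=\Delta_0-\mathbb E\,U(\ell(g)).$$

Suppose first that $t\ne0$ and that $g$ has $z\in\{0,1,2\}$ distinct roots. A form of the first kind takes the value $t$ with probability $z/p$ and is otherwise uniform on $\mathbb F_p\setminus\{t\}$. A form of the second kind takes a uniform value. If instead $t=0$ and $g\ne0$, then $\ell(g)$ is zero with probability $1/(p+1)$ and is otherwise uniform on the nonzero elements. Since $U$ sums to zero,
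$$\Delta(g)-\Delta_0=\begin{cases}p(1-z)U(t)/(p^2-1)&\text{if }t\ne0,\\ U(0)/(p^2-1)&\text{if }t=0,\ g\ne0,\\ -U(0)&\text{if }g=0.\end{cases}$$

Define
$$\Delta^*=\Delta_0+\frac{pU(1)}{p^2-1},\qquad \beta=\Delta^*-\Delta(0)-\frac1p\in(4,\,4.1).$$
We have $U(1)>2.3$, $U(0)<4.1$, and $|U(t)|<1.1$ for $t\ne0,1$. Therefore
$$\Delta(g)\le\Delta^*-\frac1p\mathbf 1\{t\ne1\}-\beta\,\mathbf 1\{g=0\}. \tag{7}$$
Equality holds for $g=0$ and for every monic irreducible quadratic $g$.

Let $G^*$ be $0$ with probability $q$, and otherwise uniform on the $p(p-1)/2$ monic irreducible quadratics. We claim that
$$I(G^*;\ell(G^*)+Z\mid\ell)\ge\Delta^*-\beta q-\frac{102}{p^2}. \tag{8}$$
By (3), equality in (7), and $q\le99/p$, it suffices to show that the output distribution given $\ell$ has average divergence at most $3/p^2$ from $\Theta$. Both distributions are mixtures containing $P_Z$ with weight $q$. By convexity, it is enough to compare their remaining parts.

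*Forms of the first kind.* For given $u$ and $v\ne0$, exactly $(p\pm1)/2$ monic irreducible quadratics satisfy $g(u)=v$. This classical count follows by translating $u$ to 0 and using $\sum_h\chi(h^2-4v)=-1$ for the quadratic character $\chi$ [7, Theorem 5.48]. So $\ell(g)$ takes each value other than 1 with probability $(1\pm1/p)/(p-1)$. Bounding the divergence by the $\chi^2$-divergence gives $1/p^2$, and adding $Z$ cannot increase it.

*Forms of the second kind.* Here $\ell(g)$ is uniform, because $h_1$ is. The law of $\operatorname{Unif}(\mathbb F_p\setminus\{1\})+Z$ has masses $\frac1{4(p-1)}$ and $\frac3{4(p-1)}$ at 1 and 2, and $\frac1{p-1}$ elsewhere. So the divergence is at most $\frac1p\log\frac{16}3<2/p$. These forms have total probability $1/(p+1)$, and (8) follows.

### C. Embedding into a circle

Let $L$ be a large multiple of $p$. In the rest of this section, $o(1)$ denotes a quantity that tends to zero as $L\to\infty$ with $p$ fixed, uniformly in all other variables. Representing $\mathbb F_p$ by $\{0,\dots,p-1\}$, define
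$$\iota(g)=t+\frac{h_1}L+\frac{h_2}{L^2},\qquad \gamma(y)=\big(\lfloor y\rfloor,\lfloor Ly\rfloor,\lfloor L^2y\rfloor\big)\bmod p .$$
Let
$$R'=\frac{pn_1}L+\frac{pn_2+v}{L^2},$$
where $n_1,n_2$ are uniform on $\{0,\dots,L/p-1\}$ and $v$ is uniform on $[0,1)$, all independent of each other and of everything else. Then $\iota(g)+R'$ is uniform on $\{y\in[0,p):\gamma(y)=g\}$, a set of measure $p^{-2}$.

Given $(\ell,Z)$, let $G$ be uniform on $\{g:\ell(g)=Z\}$, and put $R=\iota(G)+R'$. Given $\ell$, the variable $R$ has density $P_Z(\ell(\gamma(y)))$ on $[0,p)$.

Each of $R'$ and $\{LR'\}$ falls into every interval $[ip/L,(i+1)p/L)\subset[0,1)$ with probability $p/L$. So the probability that it falls into any given arc of $\mathbb R/\mathbb Z$ is within $2p/L$ of the length of the arc. This has two consequences, for every real $x$.

First, $\gamma(y+\iota(g))=\gamma(y)+g$ whenever $\{y\}$ and $\{Ly\}$ are less than $1-p/L$. Hence
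$$\mathbb P\big[\gamma(x+R)\ne\gamma(x+R')+G\big]\le6p/L. \tag{9}$$

Second, the first coordinate of $\gamma(x+R')$ equals 1 with probability at most
$$\big(1-\operatorname{dist}(x,1+p\mathbb Z)\big)_++\frac{2p}L\le\frac{(1+x)^2}4+\frac{2p}L. \tag{10}$$
For the inequality, note that the first term on the left is 0 on $[-3,0]$, equals $x$ on $[0,1]$, and is at most 1 everywhere.

Consider the channel $x\mapsto(x+R)\bmod p$ with $\ell$ known to the receiver, and use the reference density $\Theta(\ell(\gamma(y)))$. Averaged over $\ell$, the divergence at input $x$ is
$$-H(Z)-\mathbb E\log\Theta\big(\ell(\gamma(x+R))\big)=\mathbb E\,\Delta(\gamma(x+R'))+o(1).$$
Here we used (9), the relation $\ell(G)=Z$, and the boundedness of $\log\Theta$. Since $\gamma(R')=0$, it follows from (3), (7) and (10) that every finitely supported input $X_1$ satisfies
$$I(X_1;(X_1+R)\bmod p\mid\ell)\le\Delta^*-\frac1p\Big(1-\frac{\mathbb E(1+X_1)^2}4\Big)-\beta\,\mathbb P[X_1=0]+o(1). \tag{11}$$

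For $X_1=\iota(G^*)$, (9) shows that the receiver can compute $\ell(G^*)+Z$ with error probability $o(1)$. So for this input, (8) and Fano's inequality give
$$I(X_1;(X_1+R)\bmod p\mid\ell)\ge\Delta^*-\beta q-\frac{102}{p^2}-o(1). \tag{12}$$

### D. The complete channel

Put
$$b=\frac{\beta}{\log((1-q)/q)},\qquad \Phi=\Delta^*+b\log\frac1{1-q}.$$
Since $q<0.091$, $b<2$ and $H(Z)>0.56$, we have $1<\Phi<\log(p+98)\le\log(2100/\rho)$.

For small $w>0$, define a cyclic channel as follows. On each subband, $\Omega_k$ tells the receiver which mode occurs.

- Subband 1 has period $p$. With probability $w$ it is *active*: the noise is $R$, and $\ell$ is revealed. Otherwise the noise is uniform.
- Subband 2 has period $4\sqrt\rho$. With probability $bw$ it is *active*: $R_2/\sqrt\rho$ is uniform on $[0,1)\cup[2,3)$. Otherwise it is a *decoy*: $R_2/\sqrt\rho$ has density $\frac14(1+\cos(\pi y/2))$ on $[0,4)$.
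- Any further subbands have period 1 and uniform noise.

Let $Q^*$ be uniform on $\{\pm\sqrt\rho\,\mathbf e_2\}$.

*Upper bound on $\mathcal P_\rho$.* Under $Q^*$, the decoy output is uniform for every input. In the active mode of subband 2, noise plus jamming is uniform on $[1,2)\cup[3,4)$, in units of $\sqrt\rho$. Apply (3) with reference density $(1-q)/2$ on this set and $q/2$ on its complement. The information carried in this mode is then at most
$$\log\frac1{1-q}+\mathbb P[X_2\ne0]\log\frac{1-q}q. \tag{13}$$

Let $P\in\mathcal P_\rho$. Since $d\ge1$, we have $\mathbb EX_1\le\sqrt{1-\rho}\le1-\rho/2$, and thus $\mathbb E(1+X_1)^2/4\le1-\rho/4$. Since the sender uses one subband at a time, $\mathbb P[X_2\ne0]\le\mathbb P[X_1=0]$.

Under $Q^*$, the subband outputs are conditionally independent given the input. So we may add (11) and (13), with weights $w$ and $bw$. The terms involving $\beta$ have a nonpositive sum, and we obtain
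$$\sup_{P\in\mathcal P_\rho}I^\circ(P,Q^*)\le w\Big(\Phi-\frac\rho{4p}+o(1)\Big). \tag{14}$$

*Lower bound on $\mathcal P$.* Let $P^*$ be the law of the input that equals $\iota(G^*)\mathbf e_1$ if $G^*\ne0$ and $\sqrt\rho\,\mathbf e_2$ if $G^*=0$. Its power is at most $(1-q)(1+p/L)^2+q\rho$, so $P^*\in\mathcal P$ for large $L$.

For this input and jamming distribution $Q$, let $I_1(Q)$, $I_2(Q)$ and $I_3(Q)$ be the information carried by active subband 1, active subband 2 and the decoy, respectively. These functions are lower semicontinuous and do not depend on $w$. Conditioning on the modes gives
$$I^\circ(P^*,Q)\ge w(1-bw)I_1(Q)+bw(1-w)I_2(Q)+(1-w)(1-bw)I_3(Q). \tag{15}$$

Fix $L$, and let $Q_w$ minimize the left-hand side over $\mathcal Q$. We claim that $Q_w\to Q^*$ weakly as $w\to0$. Since $I^\circ(P^*,Q^*)=O(w)$, every limit point $Q$ has $I_3(Q)=0$. Under such a $Q$, the decoy output has the same law for $X_2=0$ and $X_2=\sqrt\rho$. Put $T=S_2/\sqrt\rho$. Comparing first Fourier coefficients gives
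$$\mathbb Ee^{i\pi T/2}=0.$$

Now
$$\cos(\pi y/2)\ge\frac\pi4(1-y^2),$$
with equality only at $y=\pm1$. Indeed, the difference is even and vanishes at 1, and its derivative $\frac\pi2(y-\sin(\pi y/2))$ is negative on $(0,1)$ and positive on $(1,\infty)$. Since $\mathbb ET^2\le1$ and $\mathbb E\cos(\pi T/2)=0$, it follows that $T=\pm1$ almost surely. The imaginary part shows that the two signs are equally likely. No power remains for other subbands, so $Q=Q^*$. The claim follows by compactness of $\mathcal Q$.

Under $Q^*$, active subband 2 reveals $X_2$. Hence $I_2(Q^*)$ is the binary entropy of $q$, and
$$bI_2(Q^*)=b\log\frac1{1-q}+\beta q.$$
From (12), (15), lower semicontinuity and $p\ge1000/\rho$, we get
$$\liminf_{w\to0}\frac1w\min_{Q\in\mathcal Q}I^\circ(P^*,Q)\ge\Phi-0.102\,\frac\rho p-o(1). \tag{16}$$

Now choose $L$ large, then $w$ small, and then $\eta$ in Lemma 3 small. By Theorem 1 and (14), and by (1) and (16), the resulting admissible noise satisfies
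$$C\le w\Big(\Phi-0.248\,\frac\rho p\Big),\qquad C_r\ge w\Big(\Phi-0.105\,\frac\rho p\Big).$$
Therefore
$$1-\frac C{C_r}\ge\frac{\rho}{7p\,\Phi}\ge\frac{\rho^2}{14000\,\log(2100/\rho)},$$
which proves Theorem 2.

## VII. Proof of the corollary and of Theorem 3

For $P\in\mathcal P$, let $P^-$ be the law of $-\mathbf X$. For $0\le r\le1$, put $P^{(r)}=\frac{1+r}2P+\frac{1-r}2P^-$. Since $I(\cdot)$ is concave and nonnegative,
$$\mu(P^{(r)})=r\mu(P),\qquad I(P^{(r)})\ge\frac{1+r}2I(P). \tag{17}$$
Taking $r=\sqrt{1-\rho}$ proves the first part of the corollary.

For symmetric noise, $I(P^-)=I(P)$. So $P^{(0)}\in\mathcal P_\rho$ is at least as good as $P$, which is the argument of [1]. If $J=1<K$, then $d=0$ and $\mathcal P_\rho=\mathcal P$. If $J=K=1$, the input can be translated to have mean zero. This proves the second part.

We turn to Theorem 3. For identically distributed noise, averaging $P$ over all permutations of the subbands does not decrease $I(P)$. The averaged distribution has $|\mu_k|\le1/K$ for all $k$, and so $\|\mu\|_{[d]}\le\sqrt d/K$. Now (17) with $r=\tau$ proves the first part.

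For the second part, put $\sigma=\sqrt{\log K}$ and shift the output so that $N_k=-\sigma E_k\le0$.

*Lower bounds.* Let $\mathbf X=\mathbf e_\kappa$ with $\kappa$ uniform, and fix any $Q\in\mathcal Q$. Put $\epsilon=1/\log K$ and $\mathcal L=\{k:Y_k>\epsilon\}$. An index $k\ne\kappa$ belongs to $\mathcal L$ only if $S_k>\epsilon$. Hence $\mathbb E|\mathcal L|\le1+\epsilon^{-2}$. Since $\mathbb ES_\kappa^2\le1/K$, for large $K$ we also have
$$\mathbb P[\kappa\in\mathcal L]\ge\Big(1-\frac1{K\epsilon^2}\Big)\big(1-e^{-(1-2\epsilon)/\sigma}\big)=\frac{1-o(1)}\sigma .$$
Under the product of the marginals of $\kappa$ and $\mathbf Y$, this event has probability $\mathbb E|\mathcal L|/K$. Data processing gives
$$I(\kappa;\mathbf Y)\ge\mathbb P[\kappa\in\mathcal L]\log\frac K{1+\epsilon^{-2}}-\log2\ge(1-o(1))\sqrt{\log K}.$$
This is the lower bound on $C_r$. The lower bound on $C$ follows from the first part.

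*Upper bounds.* Let the jammer be silent. Take as reference density $\sigma^{-K}e^{-\|\mathbf y\|_1/\sigma}$, multiplied by $1/2$ on the negative orthant, by $1/(2K)$ on each orthant with exactly one positive coordinate, and by 0 elsewhere.

For input $x\mathbf e_k$, the output density is at most $\sigma^{-K}e^{(|x|-\|\mathbf y\|_1)/\sigma}$. Only $Y_k$ can be positive, and this happens with probability at most $x_+/\sigma$. Writing $X=\sum_kX_k$ for the amplitude, (3) gives, for $P\in\mathcal P$,
$$I(P,\delta_0)\le\log2+\frac1\sigma+\frac{\log K}\sigma\,\mathbb EX_+ .$$
On $\mathcal P$ we have $\mathbb EX_+\le1$, which proves the upper bound on $C_r$. On $\mathcal P_\rho$ we have $\mathbb EX\le1$ and
$$\mathbb EX=\sum_k\mu_k\le\frac K{\sqrt d}\|\mu\|_{[d]},$$
so $\mathbb EX\le\tau$. Hence $\mathbb EX_+=\frac12(\mathbb E|X|+\mathbb EX)\le\frac{1+\tau}2$, which proves the upper bound on $C$.

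## VIII. Discussion

The power threshold for positive capacity found in [1] stands. So does the equality $C=C_r$ for symmetric admissible noise, which includes Gaussian noise. For general noise, however, hopping creates a use for common randomness that is absent on a single frequency. Two jammed subbands suffice for this: one carries the imitated symbol, and the other subtracts the sender's mean.

The two examples have different scopes. The exponential noise of Theorem 3 approaches the largest possible loss, but only for many subbands and nearly equal powers. The example of Theorem 2 works with two subbands at every power ratio, but its noise is built for the given $\rho$ and is not meant as a physical model. The constants in Theorem 2 have not been optimized, and the exact value of $\Psi_{K,J}(\rho)$ remains open.
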